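# Sharp and Vanishing Error for Rare Event Probabilities of Small Noise Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study importance sampling for the probability that a uniformly elliptic small noise diffusion with smooth bounded coefficients ends outside a uniformly smooth domain. Vanden-Eijnden and Weare showed that the optimal feedback of the large deviations control problem can give vanishing relative error when the terminal cost is regular. For probabilities, where this feedback blows up at the terminal time, they conjectured that the relative error stays bounded. We prove this for almost every initial point from which the event is exponentially rare, and we identify the limit: the second moment divided by the squared mean tends to $4\pi/(\pi+2)$, independently of the dimension, the coefficients and the domain. At the same points, no feedback that is switched off where the value function vanishes can have a limit below $4/3$, while an explicit boundary layer correction has relative error $O(\sqrt\epsilon)$. We assume no convexity and nothing about the singularities of the value function. All results concern continuous time schemes with exactly computed feedback.

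## 1 Introduction

Many questions in reliability, finance and chemical physics ask for the probability that a weakly perturbed dynamical system is found outside a given set at a given time. Direct simulation needs exponentially many samples to answer them. Importance sampling can remove the exponential growth, but the number of samples that remains depends on prefactors which large deviations theory does not see.

Let $X$ solve
$$dX=b(X)\,dt+\sqrt\epsilon\,\sigma(X)\,dW$$
in $\mathbb R^d$, and let $P_{t,x}$ be its law when $X_t=x$. For an open set $D$ we wish to estimate
$$\Pi^\epsilon(t,x)=P_{t,x}(X_T\notin D).\tag{1}$$
Given a feedback $v(t,x)$, one simulates instead
$$dX=(b+\sigma v)\,dt+\sqrt\epsilon\,\sigma\,dW,\tag{2}$$
with law $Q^v$ and expectation $\mathbf E^v$, and records
$$Y=Z_T\mathbf 1_{\{X_T\notin D\}},\qquad Z_{t'}=\exp\Big(-\frac1{\sqrt\epsilon}\int_t^{t'}v\cdot dW-\frac1{2\epsilon}\int_t^{t'}|v|^2\Big).\tag{3}$$
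The average of $n$ independent copies of $Y$ has relative error $\sqrt{(R(v)-1)/n}$, where
$$R(v)=\mathbf E^v[Y^2]/(\Pi^\epsilon)^2 .$$

**Definition 1.** As $\epsilon\to0$, the estimator is *log-efficient* if $\epsilon\log R\to0$. It has *bounded error* if $\limsup R<\infty$, and *vanishing error* if $R\to1$.

Dupuis and Wang [2, 3] related log-efficiency to a Hamilton–Jacobi equation. Vanden-Eijnden and Weare [1] studied the feedback $v^0=-\sigma^T\nabla G$ given by its viscosity solution $G$, for expectations of $e^{-g(X_T)/\epsilon}$. Their main theorem gives vanishing error in regions of strong regularity, provided the scheme is uniformly log-efficient. They verify this proviso when $v^0$ is bounded and is discontinuous only across a hyperplane. Neither result covers (1), for which $v^0$ blows up as $t\to T$. For this case they conjecture bounded error, in suitable regions, when $\partial D$ is smooth [1, (47) and Section 3.2]. The later expansions of Spiliopoulos [4] also require a bounded smooth feedback.

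The closest result to the conjecture that we know is due to Blanchet, Leder and Glynn [5]. They obtain bounded error from state dependent tilting, for sums of independent variables and regular convex targets. For finite dimensional Gaussian problems, Li, Reimann, Schorlepp and Stadler [6] recently obtained relative error of order $\epsilon^{1/4}$ for an estimator localized near the minimizer. Wang, Katsevich and Tong [7] proved non-asymptotic bounds for a similar estimator on an event of high probability. These two methods solve only one optimization problem, so their samples are cheaper than those of a feedback scheme.

Here we prove the conjecture at every strongly regular point, and we show that $R(v^0)$ converges to the universal constant $4\pi/(\pi+2)$. We then correct the feedback so that the relative error at these points is $O(\sqrt\epsilon)$. The bounds are for the full variance of unbiased estimators, without localization.

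Several of our tools are borrowed. Imitating the zero variance measure by means of sharp asymptotics is an idea found in Blanchet and Glynn [8]. The signed root of the rate function is the variable of the Lugannani–Rice approximation [9]. Localization around an optimal trajectory follows Fleming and James [10] and [1]. Differentiating a weighted $L^p$ norm with a moving exponent is the method of Gross and Davies [11, 12].

Section 2 describes the schemes and states the results. Section 3 revisits an example from [1]. Section 4 proves log-efficiency, which is needed in Section 5 to prove the sharp results. The following assumptions are in force throughout.

**Assumption 1.** The functions $b$ and $\sigma$ are smooth and bounded, with bounded derivatives of every order. The matrix $\sigma$ is square and $a=\sigma\sigma^T$ is uniformly positive definite.

**Assumption 2.** $D=\{f>0\}$, where $f$ is smooth and bounded with bounded derivatives of every order, $\{f=0\}\ne\emptyset$, and $\inf(|f|+|\nabla f|)>0$.

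In [1] only the first derivatives of $b$ and $\sigma$ are required to be bounded. Assumption 2 covers half-spaces and all domains with compact smooth boundary.

The letter $s$ always stands for the time to go, $s=T-t$. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$, which is taken sufficiently small.

## 2 Discussion and main results

### 2.1 Motivation and description of the schemes

For $t<T$ let
$$G(t,x)=\min\Big\{\frac12\int_t^T|u|^2:\ \dot\varphi=b(\varphi)+\sigma(\varphi)u,\ \varphi(t)=x,\ f(\varphi(T))\le0\Big\}.$$
Define $\check G$ in the same way with the constraint $f(\varphi(T))\ge0$. At each point at least one of the two vanishes. Both are locally Lipschitz (Lemma 1). By dynamic programming, both satisfy
$$\partial_tG+b\cdot\nabla G-\tfrac12|\sigma^T\nabla G|^2=0\tag{4}$$
wherever they are differentiable. Set
$$r=\sqrt{2sG}-\sqrt{2s\check G},\qquad z=\frac r{\sqrt{\epsilon s}} .$$
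Then $G=r_+^2/(2s)$, and the feedback of [1] is
$$v^0=-\sigma^T\nabla G=-\sqrt{\epsilon/s}\;z_+\,\sigma^T\nabla r .$$

Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$, and $\lambda=\Phi'/\bar\Phi$. For Brownian motion and a half-line, $\Pi^\epsilon=\bar\Phi(z)$ exactly, and the zero variance feedback is obtained from $v^0$ by replacing $z_+$ with $\lambda(z)$. We have
$$|\lambda(z)-z_+|\le C/(1+|z|),\tag{5}$$
so the two feedbacks are close when $|z|$ is large. However, a path that starts where $z>0$ and ends outside $\bar D$ must cross the layer $z=O(1)$. This suggests comparing the three gains
$$k_0(z)=z_+,\qquad k_1(z)=\lambda(z)\mathbf 1_{\{z>0\}},\qquad k_2(z)=\lambda(z),$$
and the corresponding feedbacks
$$v^j=\begin{cases}-\sqrt{\epsilon/s}\;k_j(z)\,\sigma^T\nabla r,&|r|\le s^{1/4},\\ v^0,&|r|>s^{1/4}.\end{cases}\tag{6}$$
All three are set to zero on the null set where $r$ is not differentiable. Near time $T$, the cutoff keeps the correction away from the singularities of $r$.

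Each feedback can be evaluated by solving one deterministic problem. If $\hat u$ is the cheapest control steering $(t,x)$ to $\partial D$ at time $T$, then its cost is $\epsilon z^2/2$. For $z\ne0$ the first line of (6) equals $k_j(z)\hat u(t)/z$.

**Remark 1.** The blow-up at $T$ calls for a precise reading of (3). Suppose that $v$ is Borel and grows at most linearly in $x$, uniformly on $[0,t']$ for each $t'<T$. Then (2) has a unique strong solution on $[t,T)$, by [13] and localization.

The limit $Z_T$ exists, and it vanishes exactly when $\int_t^T|v|^2=\infty$. In that case we put $Y=0$. On the event $\{\int_t^T|v|^2<\infty\}$, Girsanov's theorem, applied up to the times at which the integral reaches $1,2,\dots$, shows that $P$ and $Q^v$ are equivalent with $dP/dQ^v=Z_T$. On that event, therefore, $X_T$ exists and $X_T\notin\partial D$ almost surely.

We call $v$ *admissible* if in addition $\int_t^T|v|^2<\infty$ holds $P$-almost surely on $\{X_T\notin D\}$. Then
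$$\mathbf E^v[Y]=\Pi^\epsilon,\qquad \mathbf E^v[Y^2]=\mathbf E_P[Z_T;X_T\notin D].$$
Each $v^j$ is admissible. Indeed, by Lemmas 1 and 2 it has linear growth, and it vanishes near $T$ along any path ending outside $\bar D$.

### 2.2 Main results

The first theorem holds at all initial points.

**Theorem 1.** *Let $j\in\{0,1,2\}$ and let $K\subset[0,T)\times\mathbb R^d$ be compact. There is $C$ such that, for small $\epsilon$ and all $(t,x)\in K$,*
$$\mathbf E^{v^j}_{t,x}[Y^2]\le\exp\Big(-\frac{2G(t,x)}\epsilon+\frac C{\sqrt\epsilon}\Big).$$
*In particular, the three estimators are log-efficient at every point with $t<T$.*

The sharper results use a counterpart of the regions of strong regularity in [1].

**Definition 2.** A point $(t,x)$ with $t<T$ is *strongly regular* if $G(t,x)>0$ and $G$ is smooth in a neighborhood of $\{(t',\hat\varphi(t')):t\le t'<T\}$ for some optimal trajectory $\hat\varphi$ from $(t,x)$.

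**Proposition 1.** *For each $t<T$, the point $(t,x)$ is strongly regular for almost every $x$ with $G(t,x)>0$.*

With $J_p=\int_0^\infty y^pe^{-y^2/2}dy$, define for $p>0$
$$\kappa_0(p)=\frac{(2\pi)^{p/2}\,\Gamma(p)}{J_{p-1}+\sqrt{\pi/2}\,J_p},\qquad \kappa_1(p)=\frac{2^p}{1+p},\qquad\kappa_2(p)=1 .$$

**Theorem 2.** *At a strongly regular point, for $j\in\{0,1,2\}$ and $0<p\le2$,*
$$\mathbf E^{v^j}\big[(Y/\Pi^\epsilon)^p\big]=\kappa_j(p)+O(\sqrt\epsilon).$$
*In particular,*
$$R(v^0)=\frac{4\pi}{\pi+2}+O(\sqrt\epsilon),\qquad R(v^1)=\frac43+O(\sqrt\epsilon).$$

Thus the estimator of [1] has bounded error, but not vanishing error. The moments of order $p\in(0,2)$ determine a law on $[0,\infty)$, so $Y/\Pi^\epsilon$ also has a limit law that does not depend on the model. For $v^1$ this law is uniform on $[0,2]$.

Large deviations theory suggests applying no control where $G=0$, since from there the noiseless path already ends outside $D$. The next theorem shows that vanishing error is impossible under this rule and attainable without it.

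**Theorem 3.** *Let $(t,x)$ be strongly regular.*

(a) *There is $C$ such that, for small $\epsilon$, every admissible feedback $v$ that vanishes on $\{G=0\}$ satisfies $R(v)\ge\frac43-C\sqrt\epsilon$.*

(b) *$R(v^2)=1+O(\epsilon)$. Hence the average of $n$ samples has relative error $O(\sqrt{\epsilon/n})$.*

By Theorem 2, the constant in (a) is optimal.

## 3 An illustrative example

Take $d=1$, $b=0$, $\sigma=1$, $T=1$ and $D=(-1,1)$, so that $G=(1-|x|)_+^2/(2s)$. The point $(0,0.1)$ is strongly regular, and Theorem 2 gives $R(v^0)\to2.444\ldots$ there. Table 3 of [1], computed with time step $10^{-3}$, reports $2.4925$, $2.4483$ and $2.4861$ for $\epsilon=2^{-4},2^{-5},2^{-6}$.

The same example shows that the regularity hypothesis cannot simply be dropped.

**Proposition 2.** *At the point $(0,0)$ of this example, $R(v^0)\to\infty$.*

*Proof.* Under $Q^{v^0}$, Tanaka's formula gives
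$$d|X|=s^{-1}(1-|X|)_+\,dt+\sqrt\epsilon\,dB+dL,$$
where $B$ is a Brownian motion and $L$ is the local time at $0$. Hence $|X_t|\to t$ uniformly on $[0,1/4]$ in probability. In particular, the event $\Omega_\epsilon=\{\sup_{t\le1/4}|X_t|\le1/2\}$ has probability tending to one. On this event, Itô's formula and (4) give
$$\log Z_{1/4}=\frac{G(1/4,X_{1/4})-G(0,0)}\epsilon-\int_0^{1/4}\frac{dt}{2s}+\frac1\epsilon\int_0^{1/4}\frac{dL}s .$$
Gaussian tail bounds give $\Pi^\epsilon\asymp\sqrt\epsilon\,e^{-G/\epsilon}$ for $t\le1/4$ and $|x|\le1/2$. Conditioning at time $1/4$ and using Jensen's inequality, we get
$$R(v^0)\ge c\,\mathbf E^{v^0}\big[e^{2L_{1/4}/\epsilon};\Omega_\epsilon\big].$$
For fixed $A$, Skorokhod's formula gives
$$\frac{L_{1/4}}\epsilon\ge\sup_{\theta\le A}\Big(-\frac{B_{\epsilon\theta}}{\sqrt\epsilon}-\frac\theta{1-A\epsilon}\Big).$$
By Fatou's lemma, $\liminf R(v^0)\ge c\,\mathbf E\exp\big(2\sup_{\theta\le A}(B_\theta-\theta)\big)$. The supremum over all $\theta\ge0$ is exponential with rate $2$, so this bound diverges as $A\to\infty$. ∎

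## 4 Log-efficiency

This section proves Theorem 1 in four steps.

1. We show that $r$ is smooth near $\{T\}\times\partial D$.
2. We compute the moments of $Y$ in that region.
3. We bound the second moment of the weights across the singularities of $G$.
4. We combine the two estimates by splitting paths into excursions.

Under $Q^v$, for a positive function $N(t,x)$, Itô's formula reads
$$d(Z^pN)=Z^p\,\mathcal L^v_pN\,dt+\frac p{\sqrt\epsilon}Z^pN\,(v_N-v)\cdot dW,\tag{7}$$
where $v_N=\frac\epsilon p\sigma^T\nabla\log N$ and
$$\mathcal L^v_p=\partial_t+\frac\epsilon2\,a:\nabla^2+\big(b-(p-1)\sigma v\big)\cdot\nabla+\frac{p(p-1)}{2\epsilon}|v|^2 .$$
The expression for the drift in (7) does not require positivity. The formula remains valid when $\partial_tN$ and $\nabla^2N$ are only locally in $L^{d+1}$ [14, Section 2.10].

### 4.1 Step 1: the signed root of the value function

For $u\in L^2([0,1];\mathbb R^d)$, let $\gamma$ solve $\gamma'=s\,b(\gamma)+\sigma(\gamma)u$ with $\gamma(0)=x$, and put $\Psi(s,x,u)=f(\gamma(1))$. The path $\gamma$ and the function $\Psi$ are smooth in $(s,x,u)$. Their derivatives are bounded, uniformly in $x$, for bounded $s$ and $\|u\|$. Rescaling time gives
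$$|r|=\min\{\|u\|:\Psi(s,x,u)=0\},\qquad \operatorname{sign}r=\operatorname{sign}\Psi(s,x,0).\tag{8}$$
The minimum is attained because $\Psi$ is weakly sequentially continuous in $u$. Formula (8) also defines $r$ at $s=0$.

**Lemma 1.** *The function $r$ is locally Lipschitz, and*
$$c|f|-Cs\le|r|\le C\big(\operatorname{dist}(x,\partial D)+s\big),\qquad|\partial_tr|\le C,\qquad|\nabla r|\le C(1+|r|).$$
*Moreover,*
$$s|v^0|^2\le2(1+s)G+C,\qquad |v^j-v^0|\le C\sqrt{\epsilon/s}.\tag{9}$$

*Proof.* By (8), $|r|$ is the minimum of $\|\sigma(\gamma)^{-1}(\gamma'-s\,b(\gamma))\|$ over paths from $x$ to $\partial D$. A straight segment gives the upper bound. The lower bound holds because a minimizing path has length at most $C(s+|r|)$.

Keeping $\gamma$ fixed shows that $|r|$ is Lipschitz in $s$ with constant $C_0=\sup|\sigma^{-1}b|$. Replacing $\gamma(\theta)$ by $\gamma(\theta)+(1-\theta)y$ changes the norm by at most $C|y|(1+|r|)$. These bounds pass from $|r|$ to $r$, because the sign in (8) can change only where $r=0$.

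Where $r>0$, equation (4) gives
$$|v^0|^2-2C_0|v^0|\le2\partial_tG\le(r/s)^2+2C_0r/s .$$
Hence $|v^0|\le r_+/s+2C_0$. Squaring and using $r_+^2=2sG$ gives the first part of (9). The second follows from (5) and (6). ∎

Write $q=|\sigma^T\nabla r|^2$ and $\ell=a:\nabla^2r$.

**Lemma 2.** *There are $\delta,s_0>0$ and $c_0>s_0^{1/4}$ with the following properties, where $\mathcal S=\{0\le s\le s_0,\ |f|\le3\delta\}$.*

(a) *If $s\le s_0$ and $\pm f\ge\delta/2$, then $\pm r\ge c_0$. In particular $v^j=v^0$ there.*

(b) *On $\mathcal S$, the functions $r$ and $\omega=(q-1)/(2s)$ are smooth and bounded, with bounded derivatives, and*
$$(\partial_t+b\cdot\nabla)r=\omega r.\tag{10}$$

(c) *There is a function $\beta$ with the same regularity on $\mathcal S$ such that $\alpha=r\beta$ satisfies*
$$\partial_t\alpha+\Big(b-\frac rs\,a\nabla r\Big)\cdot\nabla\alpha+\frac{r\ell}{2s}=0.\tag{11}$$

(d) *If $0<s\le s_0$ and $\delta\le f\le2\delta$, then $(b-a\nabla G)\cdot\nabla f\le-c/s$.*

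*Proof.* By Assumption 2, $\operatorname{dist}(x,\partial D)\le C|f(x)|$ when $|f(x)|$ is small. So when $s$ and $|f|$ are small, every minimizer in (8) is small. It satisfies the Lagrange conditions
$$u+r\,\nu(s,x,u)=0,\qquad\Psi(s,x,u)=0,\qquad\text{where }\nu=\nabla_u\Psi/\|\nabla_u\Psi\|.$$
At $s=0$, $x\in\partial D$ and $(u,r)=(0,0)$, the gradient $\nabla_u\Psi$ is the constant function $\sigma^T\nabla f(x)$. The linearization of this system in $(u,r)$ is
$$(u,r)\mapsto(u+r\nu,\langle\nabla_u\Psi,u\rangle),$$
and its inverse is bounded uniformly over $\partial D$.

The implicit function theorem therefore applies with uniform constants. On a set $\mathcal S'=\{s\le\delta',|f|\le\delta'\}$ the minimizer is unique, and $(u,r)$ is smooth in $(s,x)$ with bounded derivatives. At $s=0$ and $x\in\partial D$ we find $\nabla r=\nabla f/|\sigma^T\nabla f|$. After decreasing $\delta'$, it follows that $a\nabla r\cdot\nabla f\ge c$ on $\mathcal S'$.

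Equation (4) for $G$ and for $\check G$ gives $2s(\partial_t+b\cdot\nabla)r=(q-1)r$ where $r\ne0$, and by continuity on all of $\mathcal S'$. Thus $q=1$ at $s=0$, which proves (b) on $\mathcal S'$.

Choose $\delta$ and $s_0$ so small that optimal paths from $\mathcal S$ stay in $\mathcal S'$. Such a path solves $\dot{\hat\varphi}=b-(r/s)a\nabla r$. Define
$$\alpha(t,x)=\int_t^T\frac{(r\ell)(t',\hat\varphi(t'))}{2(T-t')}\,dt'.\tag{12}$$
By (10), $\frac d{dt}(r/s)=-\omega\,r/s$ along the path. Hence $\alpha=r\beta$, where, with $y_\theta=(t+\theta s,\gamma(\theta))$,
$$\beta=\frac12\int_0^1\ell(y_\theta)\exp\Big(-s\int_0^\theta\omega(y_{\theta'})\,d\theta'\Big)d\theta .$$
This is smooth with bounded derivatives. Differentiating (12) along the path gives (11).

Finally, decrease $s_0$ with $\delta$ fixed. Then (a) follows from Lemma 1 and $\Psi(s,x,0)=f(x)+O(s)$. Part (d) follows from (a) and $a\nabla r\cdot\nabla f\ge c$. ∎

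### 4.2 Step 2: the boundary layer

Fix $j$ and write $k=k_j$. For each $p>0$ we need a $C^1$ solution $m=m_p$ of
$$\tfrac12m''+\big(\tfrac z2+(p-1)k\big)m'+\tfrac12p(p-1)k^2m=0\quad(z\ne0),\qquad m(-\infty)=1.\tag{13}$$

- For $j=2$, take $m=\bar\Phi^p$. The equation follows from $\lambda'=\lambda^2-z\lambda$.
- For $j=1$, take $m=\frac{2^p}{1+p}\bar\Phi^p$ on $z\ge0$ and $m=1-\frac{2p}{1+p}\Phi$ on $z\le0$.
- For $j=0$, take $m=A_pe^{-pz^2/2}U(z)$ on $z\ge0$ and $m=1-\sqrt{2\pi}A_pJ_p\Phi$ on $z\le0$, where
$$U(z)=\int_0^\infty y^{p-1}e^{-zy-y^2/2}dy,\qquad A_p^{-1}=J_{p-1}+\sqrt{\pi/2}\,J_p .$$

In the last case, (13) on $z>0$ reduces to $U''-zU'-pU=0$, which is an integration by parts. In each case the values and first derivatives match at $0$, and $m_1=\bar\Phi$. Since $U(z)=\Gamma(p)z^{-p}(1+O(z^{-2}))$ as $z\to\infty$, we have
$$m_p\asymp(1+z_+)^{-p}e^{-pz_+^2/2},\qquad m_p'/m_p=-pz_++O(1),\tag{14}$$
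$$m_p/\bar\Phi^p=\kappa_j(p)+O(z^{-2})\qquad(z\to\infty).\tag{15}$$

Let $\mathcal O=\{0<s\le s_0,\ f<2\delta\}$. Fix a smooth function $\zeta$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set
$$N_p=m_p(z)\,e^{-p\tilde\alpha},\qquad\tilde\alpha=\alpha\,\zeta(z).\tag{16}$$
On $\{s\le s_0,\ f\le-\delta\}$ we replace $N_p$ by $1+\chi(f)(N_p-1)$. Here $\chi$ is a smooth cutoff equal to $1$ on $[-\delta,\infty)$ and to $0$ on $(-\infty,-2\delta]$. Thus $r$ and $\alpha$ are used only on $\mathcal S$. In the next two lemmas the constants may depend on $p$.

**Lemma 3.** *Let $v=v^j$ and $N=N_p$. Then on $\mathcal O$*
$$N\asymp(1+z_+)^{-p}e^{-pG/\epsilon},\qquad|v_N-v^0|\le C\sqrt{\epsilon/s},\qquad|\mathcal L_p^vN|\le C\sqrt{\epsilon/s}\,N,\tag{17}$$
*the last bound holding almost everywhere. If $j=2$, then also*
$$|v_N-v|\le C\epsilon s^{-1/4}.\tag{18}$$

*Proof.* Where $f\le-\delta$ we have $v=0$, $G=0$ and $z\le-c_0/\sqrt{\epsilon s}$. There $N-1$ and its first two derivatives are $O(e^{-c/(\epsilon s)})$, and all claims follow. We may therefore assume that (16) applies unmodified.

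Since $\alpha=r\beta$, the functions $\tilde\alpha$ and $\nabla\tilde\alpha$ are bounded, and $|\nabla^2\tilde\alpha|\le C/\sqrt{\epsilon s}$. Together with (14), this gives the first two claims.

By (10), $(\partial_t+b\cdot\nabla)z=qz/(2s)$ and $(\partial_t+b\cdot\nabla)\alpha=O(|r|)$. It follows that
$$\mathcal T:=\partial_t\tilde\alpha+\Big(b-\frac{r_+}s\,a\nabla r\Big)\cdot\nabla\tilde\alpha+\frac{r_+\ell}{2s}=O(\sqrt{\epsilon/s}).$$
Indeed, by (11), $\mathcal T$ vanishes unless $0\le z\le1$, and in that range $r/s\le\sqrt{\epsilon/s}$.

Let $\bar v=-\sqrt{\epsilon/s}\,k(z)\sigma^T\nabla r$ be the feedback without cutoff. In $\mathcal L_p^{\bar v}[m(z)]$, the terms containing $q/s$ cancel by (13), leaving $\frac\ell2\sqrt{\epsilon/s}\,m'$. Therefore
$$\frac{\mathcal L^{\bar v}_pN}N=\frac\ell2\sqrt{\frac\epsilon s}\,\frac{m'}m-p\Big[(\partial_t+b\cdot\nabla)\tilde\alpha+\sqrt{\frac\epsilon s}\Big((p-1)k+\frac{m'}m\Big)a\nabla r\cdot\nabla\tilde\alpha\Big]+O\Big(\sqrt{\frac\epsilon s}\Big).$$
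By (14) and $k=z_++O(1)$, this equals $-p\mathcal T+O(\sqrt{\epsilon/s})=O(\sqrt{\epsilon/s})$.

It remains to restore the cutoff. Completing the square gives
$$\frac{\mathcal L^v_pN-\mathcal L_p^{\bar v}N}N=\frac{p(p-1)}{2\epsilon}\big(|v-v_N|^2-|\bar v-v_N|^2\big).\tag{19}$$
The feedbacks $v$ and $\bar v$ can differ only where $k=\lambda$. There $m'/m=-p\lambda$, so $\bar v-v_N=\epsilon\sigma^T\nabla\tilde\alpha=O(\epsilon)$. They differ only if moreover $|z|>\epsilon^{-1/2}s^{-1/4}$, so (5) gives $|v-\bar v|\le C\epsilon s^{-1/4}$. Hence (19) is $O(\epsilon/\sqrt s)$. For $j=2$ the same two bounds give (18). ∎

Let $\tau\le T$ be the exit time of $(t',X_{t'})$ from $\mathcal O$. We abbreviate $N_p(t',X_{t'})$ to $N_p(t')$. Since $s^{-1/2}$ is integrable, (7) and (17) give, for $t'<T$,
$$Z^p_{t'\wedge\tau}N_p(t'\wedge\tau)=N_p(t,x)\,\mathcal E_{t'}\,e^{O(\sqrt\epsilon)}.\tag{20}$$
The $O(\sqrt\epsilon)$ term has a deterministic bound, and $\mathcal E$ is the stochastic exponential of
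$$\frac p{\sqrt\epsilon}\int_t^{\cdot\wedge\tau}(v_N-v)\cdot dW.$$

**Lemma 4.** *Let $v=v^j$. Uniformly over initial points with $s\le s_0$ and $f(x)\le\delta$,*
$$\mathbf E^v[Y^p;\tau=T]=N_p(t,x)\big(1+O(\sqrt\epsilon)\big),\tag{21}$$
$$\mathbf E^v\big[(T-\tau)^{-d-1}Z_\tau^2N_2(\tau);\tau<T\big]\le e^{-c/\epsilon}N_2(t,x),\qquad Q^v(\tau<T)\le e^{-c/\epsilon}.\tag{22}$$

*Proof.* Fix $t'<T$. The integrand defining $\mathcal E$ is bounded up to time $t'$, so $\tilde Q=\mathcal E_{t'}Q^v$ is a probability measure. By (9) and (17), under both $\tilde Q$ and $Q^v$ the drift of $X$ before $\tau\wedge t'$ is
$$b-a\nabla G+O(\sqrt{\epsilon/s}).\tag{23}$$
We claim that, for $0<h\le T$ and uniformly in $t'$,
$$\tilde Q(T-h\le\tau\le t')\le Ce^{-c/(\epsilon h)},\tag{24}$$
and that the same holds for $Q^v$.

On this event $f(X_\tau)=2\delta$. Let $\tau_0$ be the last time before $\tau$ at which $f(X)=\delta$. By Lemma 2(d), the drift of $f(X)$ on $[\tau_0,\tau]$ is at most $-c/s$. If $\tau_0\ge T-2h$, the martingale part of $f(X)$ increases by at least $\delta$ on $[\tau_0,\tau]$. Otherwise it increases by at least $c\log2$ on $[T-2h,\tau]$. In both cases it oscillates by a fixed amount after time $t\vee(T-2h)$, over a period in which its quadratic variation is at most $C\epsilon h$. The exponential martingale inequality gives (24).

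Now let $t'\uparrow T$. Using (20) and summing (24) over $h=2^{-i}T$, $i\ge0$, proves (22).

By (20) and (24), the variables $\Xi_{t'}=Z_{t'}^pN_p(t')\mathbf 1_{\{\tau>t'\}}$ have mean $N_p(t,x)(1+O(\sqrt\epsilon))$. They are bounded in $L^2$, by $N_p^2\le CN_{2p}$ and (20) with exponent $2p$.

They also converge almost surely to $Y^p\mathbf 1_{\{\tau=T\}}$. If $Z_T=0$, this holds because $N_p$ is bounded. If $Z_T>0$, then $X_T\notin\partial D$ by Remark 1. So $z\to\pm\infty$ according to the sign of $f(X_T)$, and $N_p(t')\to\mathbf 1_{\{X_T\notin D\}}$ on $\{\tau=T\}$. This proves (21). ∎

### 4.3 Step 3: an estimate across the singularities

Away from the boundary we have no bound on $\nabla^2G$. We avoid it by using the weight $e^{2G/\epsilon}$, which puts the singular drift of $\mathcal L_2^{v^0}$ in divergence form. Write
$$V_{t'}=Z_{t'}^2\,e^{-2G(t',X_{t'})/\epsilon}.$$

**Lemma 5.** *Given $A>0$, there is $C$ such that the following holds for small $\epsilon$. Let $v$ be Borel with $|v-v^0|\le A\sqrt\epsilon\,s$ everywhere. If $\operatorname{dist}(x,\partial D)\le A$ and $0<h\le(T-t)/2$, then*
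$$\mathbf E^v_{t,x}\Big[hV_{T-h}+\int_t^{T-h}V_{t'}\,dt'\Big]\le(T-t)^{-d}\,e^{C/\sqrt\epsilon}\,e^{-2G(t,x)/\epsilon}.\tag{25}$$

*Proof.* Let $\mathcal B$ be a ball centered at $x$ of radius at least one. Take $w_0\in C_c^\infty(\mathcal B)$ with $0\le w_0\le he^{-2G(T-h,\cdot)/\epsilon}$. Solve
$$\mathcal L_2^vw=-e^{-2G/\epsilon}\ \text{ in }(0,T-h)\times\mathcal B,\qquad w=0\ \text{ on }\partial\mathcal B,\qquad w(T-h,\cdot)=w_0 .$$
The leading coefficients are smooth and the others are bounded. Hence there is a solution with $\partial_tw$ and $\nabla^2w$ integrable to every power [15, Chapter VII].

By (7), $w$ is the expectation of $Z^2_{T-h}w_0(X_{T-h})+\int V$ for the process killed on leaving $\mathcal B$. In particular $w\ge0$. By Fatou's lemma, it suffices to bound $w(t,x)$ by the right side of (25), independently of $\mathcal B$ and $w_0$.

*An integral bound.* Regard $w$ as a function of $(s,y)\in[h,T]\times\mathcal B$. Put $\eta=\sqrt\epsilon$, and choose $L$ with $(1+2s)(1+s)^2\le1+Ls$ on $[0,T]$. Define
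$$p(s)=1+\eta se^{Ls},\qquad\psi=e^{2G/\epsilon-p|y-x|},\qquad\mu=w^p\psi,$$
$$F(s)=\int_{\mathcal B}\mu,\qquad I(s)=\int_{\mathcal B}w^{p-2}|\sigma^T\nabla w|^2\psi .$$
For small $\epsilon$ we have $p\le\min(2,1+s)$. The equation for $w$ becomes
$$\partial_sw=\frac\epsilon{2\psi}\operatorname{div}(\psi a\nabla w)+(b+\mathbf g)\cdot\nabla w+\frac{|v|^2}\epsilon w+e^{-2G/\epsilon},$$
where
$$\mathbf g=\tfrac\epsilon2\big(p\,a\nabla|y-x|-\operatorname{div}a\big)-\sigma(v-v^0),\qquad|\mathbf g|\le C(\epsilon+\eta s).$$
Also,
$$\partial_s\mu=pw^{p-1}\psi\,\partial_sw+\mu\Big(\frac{2\partial_sG}\epsilon+\frac{p'}p\Big(\log\mu-\frac{2G}\epsilon\Big)\Big).$$

Integrate over $\mathcal B$, and integrate the divergence term and the $b$ term by parts. For the divergence term, first replace $w^{p-1}$ by $(w+\iota)^{p-1}-\iota^{p-1}$ and then let $\iota\downarrow0$. This also shows that $\sqrt\mu\in H^1_0(\mathcal B)$ for almost every $s$.

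By (4), $\partial_sG=b\cdot\nabla G-\frac12|v^0|^2$, so the terms containing $b\cdot\nabla G$ cancel. The source contributes at most $CF+C$, by Young's inequality and $\int e^{-2pG/\epsilon}\psi\le C$. We obtain
$$\begin{aligned}F'\le{}&-\frac{\epsilon\eta s}2I+p\int|\mathbf g||\nabla w|w^{p-1}\psi+\frac{p'}p\int\mu\log\mu\\&+\frac1\epsilon\int\Big(p|v|^2-|v^0|^2-\frac{2p'}pG\Big)\mu+CF+C.\end{aligned}\tag{26}$$

By the Cauchy–Schwarz inequality, the $\mathbf g$ term is at most
$$\frac{\epsilon\eta s}4I+C\Big(\frac\eta s+\frac1\eta\Big)F.$$

For the entropy term we use the logarithmic Sobolev inequality on $\mathbb R^d$ [16, Theorem 8.14]. It implies that for every $\theta>0$,
$$\int\mu\log\mu\le\theta^2\int|\nabla\sqrt\mu|^2+F\log F+dF\log(1/\theta).$$
Take $\theta=\epsilon s$. Since $p'\le C\eta$ and $\int|\nabla\sqrt\mu|^2\le C\big(I+\epsilon^{-2}\int|v^0|^2\mu+F\big)$, for small $\epsilon$ we get
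$$\frac{p'}p\int\mu\log\mu\le\frac{\epsilon\eta s}4I+\frac{\eta s^2}\epsilon\int|v^0|^2\mu+C\Big(1+\frac\eta s+\log^+F\Big)F .$$

The hypothesis on $v$ gives $p|v|^2-|v^0|^2\le(p-1+\eta s^2)|v^0|^2+C\eta$. By (9), the total coefficient of $\mu/\epsilon$ is therefore at most
$$(p-1+2\eta s^2)|v^0|^2-\frac{2p'}pG+C\eta\le2\eta e^{Ls}G\Big[(1+2s)(1+s)-\frac{1+Ls}p\Big]+C\eta\le C\eta .$$
Once $\epsilon$ is so small that $C\eta\le1/2$, inequality (26) reduces to
$$F'\le\Big(\frac1{2s}+\frac C\eta+C\log^+F\Big)F+C,\qquad F(h)\le Ch .$$
The function $\Lambda=\log(1+F/\sqrt s)$ thus satisfies $\Lambda(h)\le C$ and $\Lambda'\le C/\eta+C\Lambda+C/\sqrt s$. By Gronwall's lemma,
$$F\le e^{C/\eta}\quad\text{on }[h,T].\tag{27}$$

*A pointwise bound.* Now fix $s=T-t$, and consider the cylinder $[t,t+\epsilon s^2]\times B(x,\epsilon s)$. By Lemma 1, on this cylinder $|v|\le C/s$, $G\le C/s$, and $G$ oscillates by at most $C\epsilon$. After rescaling to a unit cylinder, the equation for $w$ is uniformly parabolic, with coefficients bounded independently of $\epsilon$ and $s$.

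The local maximum principle [15, Chapter VII] bounds a nonnegative solution of such an equation, at the vertex of the cylinder, by a constant times the sum of its average and the supremum of the source. The rescaled source is at most $Ce^{-2G(t,x)/\epsilon}$. By (27) and Hölder's inequality, the average of $w$ over each time slice is at most
$$\big(C(\epsilon s)^{-d}e^{C/\eta}e^{-2G(t,x)/\epsilon}\big)^{1/p}.$$
Since $(1-1/p)G(t,x)/\epsilon\le C/\eta$, this proves (25). ∎

### 4.4 Step 4: excursions

Let $v=v^j$ and $M(t,x)=\mathbf E^v_{t,x}[Y^2]$.

**Lemma 6.** *The bound $M\le s^{-d}e^{C/\sqrt\epsilon}e^{-2G/\epsilon}$ holds*

(A) *on $\{0<s\le s_0,\ f=2\delta\}$, and*

(B) *on each compact set $K\subset[0,T)\times\mathbb R^d$, with $C$ depending on $K$.*

*Proof.* In case (A) put $h=s_0$. In case (B) fix $h\le s_0$ with $2h\le s$ on $K$. Let $\vartheta$ be the entrance time of $\{s\le h,\ f\le\delta\}$. We first show that
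$$\mathbf E^v\big[Z_\vartheta^2N_2(\vartheta);\vartheta<T\big]\le s^{-d}e^{C/\sqrt\epsilon}e^{-2G(t,x)/\epsilon}.\tag{28}$$
By Lemma 2(a), replacing $v$ by $v^0$ on $\{s\le h\}$ changes nothing before $\vartheta$. By (9), the new feedback satisfies the hypothesis of Lemma 5. We use it while proving (28).

Take $\chi_1\in C_c^\infty((\delta/2,2\delta);[0,1])$ with $\chi_1(\delta)=1$, and put $g=s\chi_1(f)$. For $s\le h$, the function $G$ is smooth on the support of $g$, with $\nabla G$ and $\nabla^2G$ of order $1/s$. By (4),
$$e^{2G/\epsilon}\mathcal L_2^{v^0}\big(ge^{-2G/\epsilon}\big)=\partial_tg+(b-a\nabla G)\cdot\nabla g+\frac\epsilon2a:\nabla^2g-(a:\nabla^2G)\,g=O(1).$$
Apply Itô's formula to $gV$ from time $t\vee(T-h)$ to $\vartheta$. Localization and Fatou's lemma give
$$\mathbf E\big[(T-\vartheta)V_\vartheta;\vartheta<T\big]\le C\,\mathbf E\int_t^TV_{t'}\,dt'+2\,\mathbf E[hV_{T-h}].$$
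The last term is present only in case (B), where it covers the initial value of $gV$ and the event $\{\vartheta=T-h\}$. In case (A) the initial value is zero.

At time $\vartheta$, either $f=\delta$ or $T-\vartheta=h$. In both cases (17) gives $Z_\vartheta^2N_2(\vartheta)\le C(T-\vartheta)V_\vartheta$. Lemma 5 now yields (28), because its bound is uniform as the upper limit of integration tends to $T$.

Next start from a point with $s\le s_0$ and $f\le\delta$. Put $\vartheta_0=t$. Let $\tau_i$ be the first time after $\vartheta_i$ at which $f=2\delta$, and $\vartheta_{i+1}$ the first time after $\tau_i$ at which $f=\delta$. All these times are capped at $T$.

On $\{f=2\delta\}$, (17) gives $e^{-2G/\epsilon}\le CN_2/(\epsilon s)$. Hence (28), (22) and the strong Markov property give
$$\mathbf E^v\big[Z^2_{\vartheta_1}N_2(\vartheta_1);\vartheta_1<T\big]\le e^{C/\sqrt\epsilon-c/\epsilon}N_2(t,x)\le\tfrac12N_2(t,x).$$
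On $\{Y>0\}$ the path is continuous on $[t,T]$ and ends in $\{f\le0\}$. So $\vartheta_i<T=\tau_i$ for some $i$. Iterating the last bound and using (21), we find
$$M\le\sum_{i\ge0}2^{-i}\cdot2N_2=4N_2\quad\text{on }\{s\le s_0,\ f\le\delta\}.$$

Finally, in cases (A) and (B) we have $\vartheta<T$ on $\{Y>0\}$. Thus $M(t,x)=\mathbf E^v[Z_\vartheta^2M(\vartheta,X_\vartheta);\vartheta<T]$, and (28) completes the proof. ∎

*Proof of Theorem 1.* The upper bound is Lemma 6(B). Since $\nabla f\ne0$ on $\partial D$, the infimum defining $G$ is unchanged if its constraint is made strict. The Freidlin–Wentzell lower bound [17] therefore gives $\liminf\epsilon\log\Pi^\epsilon\ge-G$. As $R\ge1$, log-efficiency follows. ∎

## 5 Bounded and vanishing relative error

We first check that strong regularity is generic. The argument is the classical one for the calculus of variations; compare [18, Section I.10].

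*Proof of Proposition 1.* Consider the Hamiltonian $H(x,\xi)=b\cdot\xi-\frac12|\sigma^T\xi|^2$. Its flow is complete, since conservation of $H$ bounds $\xi$. Every optimal trajectory from $\{G>0\}$ is the projection of an orbit with terminal value $(y,\theta\nabla f(y))$, where $(y,\theta)\in\partial D\times(0,\infty)$. Let $\mathcal X_t(y,\theta)$ be the position of this orbit at time $t$.

By the theorems of Rademacher and Sard, almost every $x$ is both a point of differentiability of $G(t,\cdot)$ and a regular value of $\mathcal X_t$. Fix such an $x$ with $G(t,x)>0$. The first variation formula forces $\xi(t)=\nabla G(t,x)$, so the optimal trajectory $\hat\varphi$ is unique. By concatenation, it is also the unique optimal trajectory from each of its later points.

At the parameters of $\hat\varphi$, the differential of $\mathcal X_{t'}$ is invertible for $t'=t$ by the choice of $x$. For $t<t'<T$ it is invertible by Jacobi's condition. Indeed, a nonzero Jacobi field arising from its kernel, extended by zero to $[t,t']$, would be a minimizer of the second variation with a corner, which is impossible.

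By compactness and uniqueness, optimal trajectories from points near $(t',\hat\varphi(t'))$ have parameters near those of $\hat\varphi$. The inverse function theorem shows that these parameters, and hence $G$, are smooth there. ∎

Now fix a strongly regular point $(t,x)$ with optimal trajectory $\hat\varphi$. Choose $t_1\in(t,T)$ with $T-t_1<s_0$ and $|f(\hat\varphi(t_1))|<\delta/2$. For small $\varrho>0$, redefine
$$\mathcal O=\{(t',y):t\le t'<t_1,\ |y-\hat\varphi(t')|<\varrho\}\ \cup\ \{(t',y):t_1\le t'<T,\ f(y)<2\delta\},$$
and let $\tau$ be its exit time.

We take $\varrho$ so small that $r$ is smooth and positive near the closed tube, and so that solutions of $\dot\varphi=b-a\nabla G$ starting near the tube remain in the region of smoothness until time $t_1$, when they lie in $\{|f|<\delta\}$. Then (12) extends $\alpha$ smoothly to the tube, and (10) and (11) hold there. We extend $N_p$ by (16). Lemma 3 and identity (20) hold on the new set $\mathcal O$, with the same proofs.

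Lemma 4 also holds at $(t,x)$. The only new event in its proof is an exit from the tube before $t_1$. In the tube, the drift (23) is within $O(\sqrt\epsilon)$ of a Lipschitz field for which $\hat\varphi$ is an integral curve. Gronwall's lemma and the exponential martingale inequality bound the probability of such an exit by $Ce^{-c/\epsilon}$. It contributes to (24) only when $h\ge T-t_1$, so (24) is preserved.

*Proof of Theorem 2.* If $\tau<T$, the exit point lies either in a fixed compact subset of $[0,T)\times\mathbb R^d$ or in $\{s\le s_0,\ f=2\delta\}$. At such points, Lemma 6 and (17) give $M\le s^{-d-1}e^{C/\sqrt\epsilon}N_2$. By the strong Markov property and (22),
$$\mathbf E^{v^j}[Y^2;\tau<T]\le e^{-c/\epsilon}N_2(t,x).\tag{29}$$
For $0<p\le2$, Jensen's inequality and $N_2^{p/2}\asymp N_p$ show that $\mathbf E^{v^j}[Y^p;\tau<T]/N_p(t,x)$ is exponentially small as well. Together with (21), this gives
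$$\mathbf E^{v^j}[Y^p]=m_p(z)\,e^{-p\alpha(t,x)}\big(1+O(\sqrt\epsilon)\big),\qquad z=\sqrt{2G(t,x)/\epsilon}.$$
For $p=1$ this reads
$$\Pi^\epsilon(t,x)=N_1(t,x)\big(1+O(\sqrt\epsilon)\big),\qquad N_1(t,x)=\bar\Phi(z)e^{-\alpha(t,x)}.\tag{30}$$
In the ratio $\mathbf E^{v^j}[Y^p]/(\Pi^\epsilon)^p$ the factor containing $\alpha$ cancels, and (15) gives the result. Since $J_1=1$ and $J_2=\sqrt{\pi/2}$, we have $\kappa_0(2)=4\pi/(\pi+2)$. ∎

*Proof of Theorem 3(a).* Let $N=N_2$ for $j=1$. Define $v^*=v_N$ on $\mathcal O\cap\{r>0\}$, and $v^*=0$ elsewhere. This feedback is admissible. On $\mathcal O$ it differs from $\bar v$ only where $k_1=\lambda$, and there by $O(\epsilon)$. Hence, by (19), the bounds (17) hold for $v^*$ and every $p$. So do (20) and (21).

Write $Z^*$ and $Z^v$ for the weights of $v^*$ and $v$, and put $\Omega_0=\{\tau=T,\ X_T\notin D\}$. By (21) and Remark 1,
$$\mathbf E_P[Z_T^*;\Omega_0]=N(t,x)\big(1+O(\sqrt\epsilon)\big).\tag{31}$$

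On $\mathcal O$ we have $(v_N-v^*)\cdot(v-v^*)=0$. The first factor vanishes where $r>0$, and the second vanishes where $r\le0$. Passing from $Q^{v^*}$ to $Q^v$ therefore adds no drift to the process $\mathcal E$ in (20) for $v^*$ and $p=2$. It is thus a nonnegative local martingale under $Q^v$, and for $t'<T$
$$\mathbf E_P\big[(Z^*_{t'})^2N(t')/Z^v_{t'};\ \tau>t'\big]\le e^{C\sqrt\epsilon}N(t,x),$$
with $C$ independent of $v$. By Fatou's lemma,
$$\mathbf E_P\big[(Z^*_T)^2/Z^v_T;\Omega_0\big]\le e^{C\sqrt\epsilon}N(t,x).$$
Combining this with (31) by the Cauchy–Schwarz inequality gives
$$\mathbf E^v[Y^2]\ge\mathbf E_P[Z_T^v;\Omega_0]\ge N(t,x)(1-C\sqrt\epsilon).$$
By (15) and (30), $N(t,x)/\Pi^\epsilon(t,x)^2=\frac43+O(\sqrt\epsilon)$. ∎

*Proof of Theorem 3(b).* Take $j=2$ and $p=1$, and write $N_1=N_1(t,x)$. By (18), the martingale defining $\mathcal E$ has quadratic variation at most
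$$C\epsilon\int_0^Ts^{-1/2}ds\le C\epsilon .$$
Hence $\mathcal E_T$ exists and $\mathbf E^{v^2}[(\mathcal E_T-1)^2]\le e^{C\epsilon}-1$. Letting $t'\uparrow T$ in (20), as in the proof of Lemma 4, gives $Y=N_1\mathcal E_Te^{O(\sqrt\epsilon)}$ on $\{\tau=T\}$. Therefore
$$\operatorname{Var}Y\le\mathbf E^{v^2}\big[(Y-N_1)^2\big]\le C\epsilon N_1^2+\mathbf E^{v^2}[Y^2;\tau<T]+N_1^2\,Q^{v^2}(\tau<T).$$
By (29) and (22), the last two terms are at most $Ce^{-c/\epsilon}N_1^2$. Dividing by $(\Pi^\epsilon)^2$ and using (30) gives $R(v^2)-1\le C\epsilon$. ∎

## References

[1] Vanden-Eijnden, E. and Weare, J. (2009). Rare event simulation with vanishing error for small noise diffusions. Preprint, August 7, 2009. Our citations refer to this version. See also Rare event simulation of small noise diffusions, *Comm. Pure Appl. Math.* **65** (2012) 1770–1803.

[2] Dupuis, P. and Wang, H. (2004). Importance sampling, large deviations, and differential games. *Stochastics* **76** 481–508.

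[3] Dupuis, P. and Wang, H. (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Math. Oper. Res.* **32** 723–757.

[4] Spiliopoulos, K. (2013). Non-asymptotic performance analysis of importance sampling schemes for small noise diffusions. arXiv:1310.6928.

[5] Blanchet, J., Leder, K. and Glynn, P. (2009). Efficient simulation of light-tailed sums: an old-folk song sung to a faster new tune. In *Monte Carlo and Quasi-Monte Carlo Methods 2008*, 227–248. Springer.

[6] Li, M., Reimann, H., Schorlepp, T. and Stadler, G. (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

[7] Wang, Q., Katsevich, A. and Tong, S. (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

[8] Blanchet, J. and Glynn, P. (2006). Strongly efficient estimators for light-tailed sums. In *Proceedings of Valuetools 2006*. ACM.

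[9] Lugannani, R. and Rice, S. (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* **12** 475–490.

[10] Fleming, W. and James, M. (1992). Asymptotic series and exit time probabilities. *Ann. Probab.* **20** 1369–1384.

[11] Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* **97** 1061–1083.

[12] Davies, E. B. (1989). *Heat Kernels and Spectral Theory.* Cambridge University Press.

[13] Veretennikov, A. (1981). On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* **39** 387–403.

[14] Krylov, N. (1980). *Controlled Diffusion Processes.* Springer.

[15] Lieberman, G. (1996). *Second Order Parabolic Differential Equations.* World Scientific.

[16] Lieb, E. and Loss, M. (2001). *Analysis*, 2nd ed. American Mathematical Society.

[17] Freidlin, M. and Wentzell, A. (1984). *Random Perturbations of Dynamical Systems.* Springer.

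[18] Fleming, W. and Soner, H. (2006). *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer.
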